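# Maximizing a regression likelihood along rotation orbits.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study normal regression with random regressors, and the maximization of the likelihood over one orbit of the orthogonal group in the $x$-space. The closed solution proposed by Helland is shown to fail, and the exact problem is known to be NP-hard. We determine the cost of solving it to a given accuracy. With $p$ regressors, relative accuracy $\epsilon$ and $L=\log(p/\epsilon)$, the global optimum can be found in time $\exp(O(L^4\log L))$, for every orbit and every data set. Under the exponential time hypothesis, time $\exp(O(L^4/(\log L)^{13}))$ is not enough. The exponent 4 is therefore exact.

KEY WORDS: Collinearity; Computational Complexity; Equivariance; Maximum Likelihood; Orthogonal Group; Ridge Regression.

## 1 Introduction.

Most regression methods for collinear data commute with rotations of the explanatory variables. Helland (n.d.) used this to split estimation into the choice of an orbit in the parameter space and the choice of a point on that orbit. For the second choice he approximated the best equivariant estimator by the point of highest likelihood. His main result, Theorem 2, gives this point in closed form: the eigenspaces of the fitted covariance matrix are lined up with those of the sample covariance matrix, and a separate ridge regression is made in each. Related later work includes Bayesian estimation (Helland, Sæbø and Tjelmeland, 2012) and envelope models (Cook, Helland and Su, 2013).

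The closed form is not correct, as we show in Section 3. The same optimization problem occurs as a relaxation of quadratic assignment (Hadley, Rendl and Wolkowicz, 1992). The closest earlier result is due to Chen and Xia (2026), who proved that its exact solution is NP-hard. Their reduction uses exponentially fine accuracy, so it leaves open how hard it is to come close to the maximal likelihood.

The present paper answers that question with an algorithm and a conditional lower bound having the same exponent. No assumption is made on eigenvalue gaps, on the number of relevant components or on the rank of the sample covariance matrix.

## 2 The likelihood on an orbit.

Let $(x,y)$ be multinormal, with $x$ of dimension $p\ge2$. Let $\Sigma$ be the positive definite covariance matrix of $x$, $\beta$ the regression vector and $\sigma^2$ the residual variance. The sample gives the covariance matrix $S$ of $x$ and the covariance vector $s$ of $x$ with $y$. A prime denotes transposition, without complex conjugation.

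The orbit consists of the points $(Q'\Sigma Q,Q'\beta,\sigma^2)$. Maximizing the likelihood over it amounts to minimizing

$$f(Q)=\operatorname{tr}(AQSQ')-2b'Qs,\qquad A=\Sigma^{-1}+\beta\beta'/\sigma^2,\quad b=\beta/\sigma^2. \tag{1}$$

This is Helland's criterion (6), and the resulting estimate is $\hat\beta=Q'\beta$.

We let $Q$ run through all orthogonal matrices. The orbit is then the set of parameter values with given $\sigma^2$, given eigenvalues and dimensions of the strata (the eigenspaces of $\Sigma$), and given norms of the stratum components of $\beta$. Requiring $\det Q=1$ gives the same orbit unless all strata are one-dimensional and all components of $\beta$ are non-zero. In that case we optimize over the two mirror-image orbits together.

For $0<\epsilon\le1/10$, call $Q$ *$\epsilon$-optimal* if

$$f(Q)\le\min f+\epsilon\kappa,\qquad \kappa=\|A\|\,\|S\|+\|b\|\,\|s\|,$$

where the matrix norms are operator norms. Throughout, $L=\log(p/\epsilon)$.

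## 3 Stationary points and the order of the eigenvalues.

Write $T=QSQ'$ and $t=Qs$.

**Proposition 1.**

*$Q$ is a stationary point of $f$ if and only if*

$$TA-AT=tb'-bt'. \tag{2}$$

**Proof.** For skew-symmetric $X$, the derivative of $f(e^{\theta X}Q)$ at $\theta=0$ is $\operatorname{tr}\{X(TA-AT-tb'+bt')\}$. ∎

Inserting the definitions of $A$ and $b$ turns (2) into

$$\sigma^2(T\Sigma^{-1}-\Sigma^{-1}T)=(t-T\beta)\beta'-\beta(t-T\beta)'.$$

**Corollary 1.**

*Suppose that $\beta\ne0$ and that $Q'\Sigma Q$ commutes with $S$. Then $Q$ is stationary if and only if $(S+\nu I)\hat\beta=s$ for a single number $\nu$.*

Thus Helland's rotation, which uses one ridge constant per stratum, is in general not even stationary. For an example, take

$$\Sigma=\operatorname{diag}(1,\tfrac12),\quad \beta=(1,0)',\quad \sigma=1,\quad S=\operatorname{diag}(2,1),\quad s=(1,1)'.$$

Then $A=2I$ and $f=6-2\hat\beta's$, with minimum $6-2\sqrt2$. Every rotation that lines up the eigenspaces has $f\ge4$.

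A weaker form of alignment does hold. Choose coordinates with $A=\operatorname{diag}(a_1,\dots,a_p)$ and $a_1\le\dots\le a_p$. Let $T_J$ be the principal submatrix of $T$ on an index set $J$.

**Proposition 2.**

*Let $\|A\|,\|S\|\le2$ and $a_{i+1}-a_i\ge\eta$ for all $i$, where $0<\eta<1$. Put $D=\lceil\log_2(8/\eta)\rceil^2$. At any local minimum of $f$ there are numbers $2\ge\xi_1\ge\dots\ge\xi_p\ge-2$ such that, for every interval $J=\{i,\dots,j\}$, at most $2D+1$ eigenvalues of $T_J$ lie outside $[\xi_j,\xi_i+\eta]$.*

Appendix 1 contains the proof. The number of exceptions does not depend on $p$, $b$ or $s$.

## 4 The global optimum.

The running times below are understood up to a polynomial in the length of the input.

**Theorem 1.**

*There is a deterministic algorithm which, for every orbit, all data $(S,s)$ and every $\epsilon$, finds an $\epsilon$-optimal $Q$ in time $\exp(O(L^4\log L))$.*

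The exponential time hypothesis states that 3-SAT with $m$ variables cannot be solved in time $2^{cm}$, for some $c>0$.

**Theorem 2.**

*Under the exponential time hypothesis, no algorithm finds an $\epsilon$-optimal $Q$, or the value $\min f$ to within $\epsilon\kappa$, in time $\exp(O(L^4/(\log L)^{13}))$. In particular, no algorithm does so in time polynomial in $p$ and $1/\epsilon$.*

The proofs are in Appendices 2 and 3. The exponent has the same origin in both. Cut the ordered eigenvalues at some point. The two sides interact on about $L$ distance scales. On each scale the interaction depends on about $L^2$ mixed moments of $A$ and $T$, and each moment matters to about $L$ digits. Theorem 1 shows that this information suffices. Theorem 2 constructs data for which essentially all of it is used.

Several tools are borrowed. The $2\times2$ matrix identities in Appendix 2 belong to the theory of integrable operators (Its et al., 1990; Borodin, 2000), and the moment expansions are those of the fast multipole method (Greengard and Rokhlin, 1987). Bravyi and Gosset (2017) gave a quasi-polynomial algorithm of a related kind for quantum impurity models.

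In Appendix 3, the $3\times3$ block, the passage to a sign problem and the identity that makes a cluster of signs rigid are adapted from Chen and Xia (2026). The use of mirror images is reflection positivity (Fröhlich et al., 1978). Gaining a logarithm from many scales has a precedent in Kisfaludi-Bak (2020).

## 5 Final remarks.

Theorem 1 replaces the closed formula by a procedure that is correct on every orbit. Theorem 2 shows that the logarithm of its running time is optimal up to powers of $\log L$, provided the exponential time hypothesis holds.

The algorithm is of theoretical interest, since its constants are large. Its guarantee concerns the likelihood, and two rotations of nearly equal likelihood may give different estimates $\hat\beta$. We have not studied how well the likelihood maximizer approximates the best equivariant estimator. The lower bound concerns the worst case, and data drawn from the model may be easier.

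## References.

Borodin, A. (2000). Riemann–Hilbert problem and the discrete Bessel kernel. *Int. Math. Res. Not.* 2000, 467–494.

Bravyi, S. and Gosset, D. (2017). Complexity of quantum impurity problems. *Commun. Math. Phys.* 356, 451–500.

Chen, Y. and Xia, Y. (2026). A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

Combes, J.-M., Germinet, F. and Klein, A. (2009). Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.* 135, 201–216.

Cook, R.D., Helland, I.S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. B* 75, 851–877.

Fröhlich, J., Israel, R., Lieb, E.H. and Simon, B. (1978). Phase transitions and reflection positivity I. *Commun. Math. Phys.* 62, 1–34.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 325–348.

Hadley, S.W., Rendl, F. and Wolkowicz, H. (1992). A new lower bound via projection for the quadratic assignment problem. *Math. Oper. Res.* 17, 727–739.

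Helland, I.S. (n.d.). Approaching regression methods through symmetry arguments. Department of Mathematics, University of Oslo.

Helland, I.S., Sæbø, S. and Tjelmeland, H. (2012). Near optimal prediction from relevant components. *Scand. J. Statist.* 39, 695–713.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 512–530.

Its, A.R., Izergin, A.G., Korepin, V.E. and Slavnov, N.A. (1990). Differential equations for quantum correlation functions. *Int. J. Mod. Phys. B* 4, 1003–1037.

Kisfaludi-Bak, S. (2020). Hyperbolic intersection graphs and (quasi)-polynomial time. *Proc. SODA 2020*.

Minami, N. (1996). Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Commun. Math. Phys.* 177, 709–725.

## Appendix 1: Proof of Proposition 2.

Let $u,v$ be orthonormal and orthogonal to $b$, with $u'Av=0$. Put $X=uv'-vu'$. The linear term of $f(e^{\theta X}Q)$ is constant in $\theta$, and the coefficient of $\theta^2$ gives

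$$(u'Au)(v'Tv)+(v'Av)(u'Tu)-u'ATu-v'ATv\ge0. \tag{3}$$

The left side is unchanged when multiples of $I$ are added to $A$ and $T$.

We claim that there are no $k$ and $\xi$ such that $T_{\le k}$ has more than $D$ eigenvalues $\le\xi$ while $T_{>k}$ has more than $D$ eigenvalues $\ge\xi+\eta$. Suppose otherwise. Subtract $(a_k+a_{k+1})/2$ from $A$ and $\xi+\eta/2$ from $T$.

Divide $[-4,-\eta/2]$ into $\sqrt D$ intervals whose endpoints have ratio at most 2. For one of them, the spectral subspace $E$ of $T_{\le k}$ has dimension greater than $\sqrt D$. For one of them, the spectral subspace of the compression $A_E$ has dimension at least 2. Choose a unit vector $u\perp b$ in this last space.

Both $A_Eu$ and $T_{\le k}u$ are negative multiples of vectors within distance $1/3$ of $u$. Hence

$$u'ATu=(A_Eu)'(T_{\le k}u)>0,\qquad u'Au<0,\qquad u'Tu<0.$$

The same argument on the remaining coordinates gives $v\perp b$ with $v'ATv$, $v'Av$ and $v'Tv$ all positive. This contradicts (3) and proves the claim.

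Let $\xi_k$ be the $(D+1)$th smallest eigenvalue of $T_{\le k}$, or 2 if $k\le D$. By interlacing, these numbers are non-increasing. The matrix $T_{\le k}$ has at most $D$ eigenvalues below $\xi_k$. By the claim and interlacing, $T_{\ge k}$ has at most $D+1$ eigenvalues above $\xi_k+\eta$. Since $T_J$ is a principal submatrix of both $T_{\le j}$ and $T_{\ge i}$, the proposition follows. ∎

## Appendix 2: Proof of Theorem 1.

A quantity is *moderate* if it is bounded by a fixed power of $p/\epsilon$. To compute *accurately* means to compute within any prescribed fixed power of $\epsilon/p$. The power chosen affects only the constants in our $O$-terms.

### Reduction to $2p$ variables.

Divide $f$ by $\kappa$ and rescale, so that $A,S,b,s$ have norm at most 1. Diagonalize $A$ and $S$, and put $g=\epsilon/(100p^2)$. Changing $f$ by at most $\epsilon/10$, we may assume that the norms are at most 2 and that

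$$a_{i+1}-a_i\ge g,\qquad l_j-l_{j+1}\ge g,\qquad |s_j|\ge g.$$

Here $l_j$ are the eigenvalues of $S$ and $s_j$ the corresponding components of $s$. Diagonalizations need only be accurate, so the data may be taken to have $O(L)$ binary digits.

For $x=(t_i,\tau_i)_{i\le p}\in[-3,3]^{2p}$, define

$$T_{ii}=\tau_i,\qquad T_{ij}=\frac{t_ib_j-b_it_j}{a_j-a_i}\quad(i\ne j),\qquad c(x)=\sum_i(a_i\tau_i-2b_it_i).$$

Then $c(x)=\operatorname{tr}(AT)-2b't$, and

$$TA-AT=U\Omega U',\qquad U=(t,b),\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{4}$$

Put $\eta=g^4$, $w_j=l_j+\mathrm i\eta$ and $m_j(x)=-\eta\operatorname{Im}t'(w_j-T)^{-1}t$.

**Lemma 1.**

*If $\|t\|^2\le\|s\|^2+\eta$ and $m_j(x)\ge s_j^2-3\eta$ for all $j$, then diagonalizing $T$ yields an orthogonal $Q$ with $|f(Q)-c(x)|\le\epsilon/10$.*

**Proof.** An eigenpair $(\mu,v)$ of $T$ contributes $(v't)^2\eta^2/((l_j-\mu)^2+\eta^2)$ to $m_j$. The pairs with $|\mu-l_j|>\sqrt\eta$ contribute at most $5\eta$ in all. So the eigenvalues within $\sqrt\eta$ of $l_j$ have total weight $\sum(v't)^2\ge s_j^2-8\eta>0$.

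These $p$ intervals are disjoint. Each therefore contains exactly one eigenvalue, and its eigenvector $v_j$ satisfies $|(v_j't)^2-s_j^2|\le8p\eta$. Let $Q$ map the $j$th eigenvector of $S$ to $\pm v_j$, with matching signs. Then $\|QSQ'-T\|\le\sqrt\eta$ and $\|Qs-t\|^2\le8p^2\eta$. ∎

By Proposition 1, a global minimizer gives a point $x^*$ with $c(x^*)=\min f$, $\|t\|=\|s\|$ and $m_j\ge s_j^2$.

We perturb $x^*$ using Minami's estimate (Minami, 1996; Combes, Germinet and Klein, 2009). It says that if independent variables with density at most $\rho$ are added to the diagonal of a real symmetric matrix of order at most $p$, then a given interval of length $h$ contains two or more eigenvalues with probability at most $(\pi\rho hp)^2$.

Add independent uniform variables on $[0,\eta^4]$ to the $\tau_i$. By a union bound, the probability that some interval $J$ gives two eigenvalues of $T_J$ within $h$ of each other is $O(p^4\eta^{-8}h)$. Fix a good outcome and round to a sufficiently fine grid, with a moderate number of values per coordinate. We obtain a grid point $x^0$ such that:

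- $c(x^0)\le\min f+\epsilon/10$, $\|t\|^2\le\|s\|^2+\eta$ and $m_j\ge s_j^2-\eta$.
- For every interval $J$, the eigenvalue gaps of $T_J$ have moderate reciprocals.
- For $J=\{i,\dots,j\}$, all but $2D+1=O(L^2)$ eigenvalues of $T_J$ lie in

$$[\xi_j-2\eta,\ \xi_i+2\eta]. \tag{5}$$

The last property comes from Proposition 2.

### Signatures.

Let $V_k$ have the column pairs $U_{\le k}$ and $(a_i-A_{\le k})^{-1}U_{\le k}$ for $i>k$. Let $\bar V_k$ have the column pairs $U_{>k}$ and $(a_i-A_{>k})^{-1}U_{>k}$ for $i\le k$. The left and right *signatures* of $x$ at the cut $k$ are

$$\mathcal E_k(w)=V_k'(w-T_{\le k})^{-1}V_k,\qquad \bar{\mathcal E}_k(w)=\bar V_k'(w-T_{>k})^{-1}\bar V_k,$$

with $\mathcal E_0=0$ and $\bar{\mathcal E}_p=0$. We always have $\operatorname{Im}w=\eta$. The next two facts hold uniformly in $x$.

*Signatures can be updated stably.* Let $J=\{k+1,\dots,n\}$. Then $T_{\le k,J}=V_kC$, and $V_n$ consists of the rows $V_k\Pi$ followed by rows $B$. Here $\Pi$ selects columns, and $B,C$ are moderate and depend only on the variables in $J$. Block inversion gives $\mathcal E_n=\Phi_{kn}(\mathcal E_k)$, where

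$$\Phi_{kn}(\mathcal E)=\Pi'\mathcal E\Pi+(B+C'\mathcal E\Pi)'(w-T_J-C'\mathcal EC)^{-1}(B+C'\mathcal E\Pi).$$

These maps compose, $\Phi_{mn}\circ\Phi_{km}=\Phi_{kn}$, on all symmetric matrices where they are defined. For invertible $\mathcal E$ this is successive block elimination with $V_k$ replaced by $I$ and $w-T_{\le k}$ by $\mathcal E^{-1}$. The general case follows by continuity.

At $\mathcal E=\mathcal E_k$, the inverse in the formula is a block of $(w-T_{\le n})^{-1}$ and has norm at most $1/\eta$. So there is a moderate $K$ such that every $\Phi_{kn}$ is $K$-Lipschitz within distance $1/K$ of $\mathcal E_k$.

Suppose that symmetric matrices $\tilde{\mathcal E}_k$ satisfy $\tilde{\mathcal E}_0=0$ and $\|\tilde{\mathcal E}_k-\Phi_{k-1,k}(\tilde{\mathcal E}_{k-1})\|\le\delta$ for $k\le n$, where $(pK+1)\delta\le1/K$. Induction and the telescoping sum of the terms $\Phi_{kn}(\tilde{\mathcal E}_k)-\Phi_{k-1,n}(\tilde{\mathcal E}_{k-1})$ give

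$$\|\tilde{\mathcal E}_n-\mathcal E_n\|\le nK\delta. \tag{6}$$

Right signatures are updated backwards in the same way.

*The two signatures at a cut determine $m_j$.* We have

$$T_{\le k,>k}=\operatorname{diag}(t_{\le k})\,\mathcal C\operatorname{diag}(b_{>k})-\operatorname{diag}(b_{\le k})\,\mathcal C\operatorname{diag}(t_{>k}),\qquad \mathcal C_{hi}=\frac1{a_i-a_h}.$$

Replace $\mathcal C$ by $\mathcal C\mathcal C^-\mathcal C$, where $\mathcal C^-$ is the pseudo-inverse with singular values below $\eta^3$ discarded. This changes $m_j$ by less than $\eta/2$. The new matrix is

$$\tilde T=(T_{\le k}\oplus T_{>k})+VZV',\qquad V=V_k\oplus\bar V_k,$$

where $Z$ is real, symmetric, moderate and independent of $x$. With $\mathcal E=\mathcal E_k\oplus\bar{\mathcal E}_k$,

$$V'(w-\tilde T)^{-1}V=(I-\mathcal EZ)^{-1}\mathcal E,\qquad (I-\mathcal EZ)^{-1}=I+V'(w-\tilde T)^{-1}VZ. \tag{7}$$

The last matrix is moderate, and $t$ is the sum of two columns of $V$. So accurate signatures at $w_j$ determine $m_j$ within $\eta$.

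### A short description of the signatures.

Let $H$ be real symmetric and $M$ complex symmetric and invertible, with $HM-MH=U\Omega U'$. Put $R_z=(z-H)^{-1}$ and

$$F(z)=U'M^{-1}R_zU,\qquad \Psi(z)=I+\Omega F(z),\qquad E(z,y)=U'R_zM^{-1}R_yU.$$

**Lemma 2.**

*(a) We have $\Psi(z)'\Omega\Psi(y)=\Omega-(z-y)E(z,y)$. In particular, $\det\Psi=1$.*

*(b) Let $H=H_1\oplus H_2$ with disjoint spectra and $H_2=\operatorname{diag}(h_n)$, and let the block $M_1$ be invertible. Let $\Psi_1,E_1$ belong to the first block, and let $u_n$ be the rows of $U$ in the second. Then*

$$\Psi(z)=G(z)\Psi_1(z),\qquad G(z)=I+\Omega\tilde U'N^{-1}(z-H_2)^{-1}\tilde U.$$

*Here $\tilde U$ has rows $u_n\Psi_1(h_n)^{-1}$, and*

$$N_{mn}=(M_2)_{mn}+u_m\Omega E_1(h_m,h_n)\Omega u_n'.$$

*The matrix $N^{-1}$ is a diagonal block of $M^{-1}$.*

**Proof.** The commutation relation gives

$$(z-y)M^{-1}=(z-H)M^{-1}-M^{-1}(y-H)-M^{-1}U\Omega U'M^{-1}.$$

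Hence $(z-y)E(z,y)=F(y)-F(z)'-F(z)'\Omega F(y)$, which is (a). It follows that $\Psi^{-1}=-\Omega\Psi'\Omega=I-\Omega F'$.

For (b), row $n$ of $M_{21}$ equals $u_n\Omega U_1'(h_n-H_1)^{-1}$. Therefore $N$ is the Schur complement of $M_1$, and $\tilde U=U_2-M_{21}M_1^{-1}U_1$. Block inversion gives $F=F_1+\tilde U'N^{-1}Y$, where row $n$ of $Y$ is

$$\frac{u_n}{z-h_n}-u_n\Omega E_1(h_n,z)=\frac{u_n\Psi_1(h_n)^{-1}\Psi_1(z)}{z-h_n}.$$

The last equality is (a) for the first block. ∎

By (4), the lemma applies both to $(H,M)=(A_J,w-T_J)$ and to $(H,M)=(T_J,A_J-z)$.

**Lemma 3.**

*For each $k$ there is a string of $O(L^4\log L)$ bits from which a fixed procedure accurately computes, in moderate time, the signatures $\mathcal E_k(w_j)$ of $x^0$ for all $j$ with $l_j\le\xi_k$. The same holds for $\bar{\mathcal E}_k(w_j)$ with $l_j\ge\xi_{k+1}$.*

**Proof.** The second statement follows from the first by reversing the order of the indices and the signs of $A$ and $T$.

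Shift $A$ so that $a_i\in[-5,-g]$ for $i\le k$ and $a_i\ge0$ for $i>k$. Let $w$ be one of the points $w_j$ in question. Let $\Psi_J(z)$ be the function belonging to $(A_J,w-T_J)$, and write $\Psi$ when $J=\{1,\dots,k\}$.

By Lemma 2(a), the signature is determined by the values and derivatives of $\Psi$ at the $a_i$ with $i>k$, and by its coefficient of $1/z$ at infinity. These functions have moderate derivative bounds. Using difference quotients and one large value of $z$, it is therefore enough to compute $\Psi(z)$ accurately for $z\ge0$.

Define the overlapping windows

$$J_h=\{i\le k:\ 2^{h-1}\le|a_i|\le2^{h+2}\},\qquad h_0\le h\le4,$$

where $h_0$ is the largest integer with $2^{h_0+2}<g$. There are $O(L)$ windows, and the first and last are empty.

*Step 1: describing each window.* Let $J=J_h=\{i,\dots,n\}$, and measure the eigenvalues of $T_J$ from the origin $\xi_k-3\eta$. By (5), all but $2D+1$ of them lie in $[y_1,y_2]$, where

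$$y_1=\xi_n-\xi_k+\eta,\qquad y_2=\xi_i-\xi_k+5\eta.$$

Each of $[y_1/2,y_1]$ and $[y_2,2y_2]$ contains a gap in the spectrum covering a fraction at least $1/(2D+2)$ of it. Call the eigenvalues between these two gaps *ordinary* and the others *exceptional*. Split $T_J=H_1\oplus H_2$ accordingly, and let $A_1$ be the compression of $A_J$ to the ordinary space.

A point at position $y>0$ has distance at least $\max(\eta,y-3\eta)\ge y/4$ from all the relevant $w_j$. So the range between the gaps can be cut into $O(\log(y_2/y_1)+\log L)$ intervals, each no longer than its distance from those $w_j$ and from the exceptional eigenvalues.

For each such interval, with spectral projection $P$, store the moments

$$U_1'\hat A^{\alpha}\hat H^{\gamma}PU_1,\qquad 0\le\alpha,\gamma\le O(L).$$

Here $\hat A$ is $A_1$ rescaled so that $[-2^{h+2},-2^{h-1}]$ becomes $[-1,1]$, and $\hat H$ is $H_1$ rescaled so that the interval becomes $[-1,1]$. These moments are bounded. Store the endpoints of the intervals too.

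Expanding both resolvents in geometric series now accurately gives

$$U_1'(A_1-z)^{-1}(\mu-H_1)^{-1}U_1$$

and its derivative in $\mu$. This holds for all $z\ge0$, with $\mu$ any relevant $w_j$ or any exceptional eigenvalue.

For each exceptional eigenvector, store its eigenvalue, its row of $U$ and its diagonal entry of $A_J$. The other entries of $A_J$ between exceptional eigenvectors follow from (4), by dividing by eigenvalue differences. These differences have moderate reciprocals.

Apply Lemma 2 to $(H,M)=(T_J,A_J-z)$, noting that $\|M^{-1}\|,\|M_1^{-1}\|\le1/g$. It accurately gives $U_J'(A_J-z)^{-1}(w-T_J)^{-1}U_J$, and hence $\Psi_J(z)$ by transposition. Every operation magnifies errors by a moderate factor, so $O(L)$ bits per stored number suffice.

Windows whose indices $h$ agree modulo 4 are disjoint. Since the $\xi_i$ are monotone, the sum of $\log(y_2/y_1)$ over all windows is $O(L)$. There are thus $O(L\log L)$ intervals in total. We have stored $O(L^3\log L)$ moments and $O(LD)=O(L^3)$ exceptional numbers, which gives the stated length.

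*Step 2: joining the windows.* This step needs no further stored information. Write $\Psi_h=\Psi_{J_h}$. By Lemma 2(b), $\Psi=G_h\Psi_h$, where $\det G_h=1$ and

$$G_h(z)=I+\sum_{i\le k,\ i\notin J_h}\frac{Z_{hi}}{z-a_i},$$

with a known moderate bound on the entries of the $Z_{hi}$.

Let $\delta_1$ be a high fixed power of $\epsilon/p$. Find functions $\tilde G_h$ of the same form, with the same bound, such that

$$\tilde G_h\Psi_h-\tilde G_{h-1}\Psi_{h-1}$$

has real and imaginary parts of its entries at most $\delta_1$ in absolute value on a grid of mesh $\delta_1$ in $[2^{h-1},2^{h+1}]$. With the accurate values of $\Psi_h$ from Step 1, this is a linear program of moderate size. It is feasible, because the true $G_h$ solve it.

Put $K_h=\tilde G_hG_h^{-1}=\tilde G_h\Psi_h\Psi^{-1}$. Since $G_h^{-1}$ is the adjugate of $G_h$, the function $K_h$ has no poles in the window $h$. Thus $K_h-K_{h-1}$ is analytic and moderate on $2^{h-1/2}\le|z|\le2^{h+1/2}$. On the positive real segment across this annulus it is at most a moderate multiple of $\delta_1$.

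By the two-constants theorem, it is at most a moderate multiple of $\delta_1^c$ on $2^{h-1/4}\le|z|\le2^{h+1/4}$. The constant $c>0$ is absolute, by scale invariance.

Choose a circle $C_h$ about 0 in each of these thinner annuli, at distance at least a constant times $2^h$ from the given $z$. The function $K_{h_0}$ is analytic inside the first circle. The function $K_4$ is analytic outside the last, with $K_4(\infty)=I$. Cauchy's formula gives

$$K_{h(z)}(z)-I=\sum_{h=h_0+1}^{4}\frac1{2\pi\mathrm i}\oint_{C_h}\frac{K_{h-1}(\zeta)-K_h(\zeta)}{\zeta-z}\,d\zeta,$$

where $h(z)$ labels the region containing $z$. The right side is at most a moderate multiple of $\delta_1^c$. Hence $\tilde G_{h(z)}\Psi_{h(z)}=K_{h(z)}\Psi$ is an accurate value of $\Psi(z)$. ∎

### The algorithm.

Form a graph with layers $k=0,\dots,p$. A node in layer $k$ consists of:

- integers $j_k\le j_{k+1}$ between 0 and $p$;
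- a value of $\sum_{i\le k}t_i^2$;
- two strings of the length in Lemma 3.

Decode the strings as claimed symmetric signatures, $\mathcal E_k(w_j)$ for $j>j_k$ and $\bar{\mathcal E}_k(w_j)$ for $j\le j_{k+1}$. Keep the node if decoding succeeds and the value of $m_j$ computed from (7) is at least $s_j^2-2\eta$ whenever $j_k<j\le j_{k+1}$.

In the first layer, require $j_0=0$, sum 0 and left signatures 0. In the last, require $j_{p+1}=p$, sum at most $\|s\|^2+\eta$ and right signatures 0.

An arc from layer $k-1$ to layer $k$ is labelled by a grid point $(t_k,\tau_k)$ and has length $a_k\tau_k-2b_kt_k$. It is present if the two nodes agree on $j_k$, their sums differ by $t_k^2$, and the one-step updates hold within $\delta$. The forward update is checked for $j>j_k$ and the backward update for $j\le j_k$. Here $\delta$ is a sufficiently high fixed power of $\epsilon/p$.

Every path through all layers defines a point $x$. By (6), the claimed signatures along it are accurate, whatever the strings were. By (7), $x$ satisfies the assumptions of Lemma 1.

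Conversely, $x^0$ gives a path. Take $j_k=\#\{j:l_j>\xi_k\}$ for $1\le k\le p$, and use Lemma 3 with accuracy $\delta/(K+1)$.

A shortest path and Lemma 1 therefore give $f(Q)\le\min f+\epsilon/5$. The initial perturbation costs at most another $\epsilon/5$. The graph can be built and searched in time $\exp(O(L^4\log L))$. ∎

## Appendix 3: Proof of Theorem 2.

The auxiliary notation here is independent of Appendix 2.

### A sign problem in the plane.

Let the *sites* $P_i=(a_i,l_i)$, $i=1,\dots,n$, be strictly increasing in both coordinates, and give them *charges* $q_i\ne0$. Put $K(a,l)=1/(al)$, $K_{ij}=K(P_i-P_j)$ and

$$W(x)=\sum_{i<j}K_{ij}q_iq_jx_ix_j,\qquad x\in\{-1,1\}^n.$$

Chen and Xia (2026) treated the case $a_i=l_i$.

Let $M\ge2$ bound $n$, the coordinates, the reciprocals of coordinate differences and all $|q_i|^{\pm1}$. The symbol $O^*$ hides fixed powers of $M$.

**Lemma 4.**

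*If $\tau$ is at most a sufficiently high fixed power of $1/M$, there is an explicit regression problem with $p=3n$ and $\kappa=O^*(1)$ such that*

$$\min f=c+\tfrac12\tau^4\min W+O^*(\tau^5),$$

*where $c$ is an explicit constant.*

**Proof.** Let $C=\operatorname{diag}(0,1,2)$. For an orthogonal $3\times3$ matrix $O$, put $z=O_{11}$ and $\phi(O)=\operatorname{tr}(COCO')-4z$. Following Chen and Xia, note that the lower right $2\times2$ block of $O$ has singular values 1 and $|z|$. Multiplying it on both sides by $\operatorname{diag}(1,\sqrt2)$ gives singular values $\mu\in[1,2]$ and $2|z|/\mu$. Hence

$$\phi(O)=(\mu-2z/\mu)^2\ge\operatorname{dist}(z,[\tfrac12,1])^2.$$

The value $\phi=0$ occurs with $z=1$, by interchanging coordinates 2 and 3. It occurs with $z=\frac12$, by rotating coordinates 1 and 3 through $60^\circ$.

We may assume $q_i>0$. Put $h_i=-\frac32\sum_{j\ne i}K_{ij}q_iq_j$ and $u_i=q_i+\tau^2h_i$. Define blockwise

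$$A=\bigoplus_i(a_iI+\tau u_iC),\qquad S=\bigoplus_i(-l_iI+\tau C),\qquad b_i=2\tau q_ie_1,\qquad s_i=\tau e_1.$$

Let $f_0$ be the criterion for $\tau=0$, and let $\Pi_i$ project on the first $i$ blocks. Summation by parts gives

$$f_0(Q)-f_0(I)=\sum_{i,j<n}(a_{i+1}-a_i)(l_{j+1}-l_j)\{3\min(i,j)-\operatorname{tr}(\Pi_iQ\Pi_jQ')\}.$$

All braces are non-negative. The brace with $i=j$ is the squared Frobenius norm of either off-diagonal part of $Q$ at the cut $i$. Since $f-f_0=O^*(\tau)$, a minimizer of $f$ lies within $O^*(\sqrt\tau)$ of the block diagonal orthogonal group.

A shortest geodesic to this group meets it at a right angle. So the minimizer is $e^XO$, where $O=\bigoplus O_i$ and $X$ is skew-symmetric with zero diagonal blocks and norm $O^*(\sqrt\tau)$.

Put $t_i=O_is_i$ and $Y_{ij}=b_it_j'-t_ib_j'$. Taylor expansion gives

$$f(e^XO)=c_0+\tau^2\sum_i u_i\phi(O_i)+4\tau^4\sum_i h_iz_i+\sum_{i<j}\Big(\frac{\|X_{ij}\|_F^2}{K_{ij}}-2\operatorname{tr}X_{ij}'Y_{ij}\Big)+O^*\big((\tau+\|X\|)\|X\|^2\big).$$

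Compare this with a point where $X=0$ and all $\phi(O_i)=0$. At the minimizer we get $\|X\|=O^*(\tau^2)$ and $\phi(O_i)=O^*(\tau^2)$. So the remainder is $O^*(\tau^5)$, and $x_i=4z_i-3$ is within $O^*(\tau)$ of $[-1,1]$.

The minimum over $X_{ij}$ of its term is

$$-K_{ij}\|Y_{ij}\|_F^2=-4\tau^4K_{ij}(q_i^2+q_j^2-2q_iq_jz_iz_j).$$

Since $8z_iz_j=\frac12x_ix_j+6(z_i+z_j)-\frac92$, the choice of $h_i$ cancels the linear terms. What remains is a constant plus $\frac12\tau^4W(x)$. As $W$ is affine in each variable, its minimum over $[-1,1]^n$ is attained at a vertex. This proves the lower bound. The upper bound follows by taking zeros of $\phi$ and $X_{ij}=K_{ij}Y_{ij}$.

Finally, add multiples of $I$ to $A$ and $S$ so that $A-bb'$ and $S$ become positive definite. This changes $f$ by a constant. Then $\sigma=1$, $\beta=b$ and $\Sigma=(A-bb')^{-1}$ give (1). ∎

It remains to encode about $d^4$ binary variables in a sign problem with $\log M=O(d\log^3d)$.

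### Parameters and a basic estimate.

Let $d$ be large, and put

$$r=\lceil d\log^2d\rceil,\qquad \theta=(2d)^{-20},\qquad N=\theta^{-3},\qquad B=\lfloor d^2/400\rfloor.$$

Large integer constants $C_1,\dots,C_4$ will be chosen in this order. They determine

$$r_1=C_1r,\qquad \zeta=N^{-2C_2r},\qquad R=C_3r,\qquad \Lambda=N^{C_4}.$$

Whatever the constants, we have $d^{O(d)}=2^{o(r)}$, and $R\le d^2$ for large $d$.

The *field* of a charge distribution $e$ at $P$ is $\sum_{\tilde P}e(\tilde P)K(P-\tilde P)$. The *interaction* of two distributions is the integral of one against the field of the other. We write $\|e\|$ for the total variation.

Let $\partial$ be differentiation in the direction $(1,1)$. For $P$ in the positive quadrant, $K(P)=\int_{\omega>0}e^{-\omega'P}d\omega$. If both coordinates of $P$, or both of $-P$, are at least $\rho$, this gives

$$|\partial^mK(P)|\le(m+1)!\,\rho^{-m-2}. \tag{8}$$

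Say that $e$ has *order $m$* if, on each line of direction $(1,1)$, it annihilates polynomials of degree less than $m$. If such an $e$ has width $\alpha$, Taylor's formula bounds its field, at separation at least $\rho$ in both coordinates, by

$$\|e\|(m+1)(\alpha/\rho)^m\rho^{-2}. \tag{9}$$

### Rigid elements.

Let $y_0,\dots,y_R$ be the points $\cos(\pi j/R)$ rounded to multiples of $1/N$. Let $w_j$ be proportional to $1/\prod_{i\ne j}(y_j-y_i)$, with $\max|w_j|=1$. These weights annihilate polynomials of degree less than $R$.

Before rounding, the spacings are at least $2/R^2$ and the weights have absolute values 1 or $\frac12$. So after rounding $|w_j|\ge\frac14$. Every polynomial $F$ of degree at most $R$ satisfies

$$\max_{[-1,1]}|F|\le5R\max_j|F(y_j)|. \tag{10}$$

Indeed, the discrete cosine expansion gives the constant $2R+2$ before rounding. Markov's inequality $\max|\dot F|\le R^2\max|F|$ controls the effect of rounding.

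Define the grid

$$\Gamma=\{\,i\theta(d,d)+j\theta(1,1+\theta):\ 1\le i,j\le d\,\}.$$

An *element* has *main sites* $(y_j,y_j)$ with charges $w_j$, and *satellites* $(y_j,y_j)+\gamma$, $\gamma\in\Gamma$, with charges $-\theta^3w_j$. We call these its *basic charges*. They have order $R$, and there are at most $4d^4$ of them. The element is *coherent* if all its signs agree.

**Lemma 5.**

*The value of $W$ for an incoherent element exceeds that for a coherent element by at least $\theta^4$.*

**Proof.** Let $F$ interpolate the signs $x_j$ of the main sites. Each monomial of $\{(F(y)-F(z))/(y-z)\}^2$ has degree less than $R$ in one of the variables. Summing against $w_iw_j$ therefore gives the identity

$$\sum_{i<j}\frac{w_iw_j(x_ix_j-1)}{(y_i-y_j)^2}=\frac14\sum_jw_j^2\dot F(y_j)^2.$$

If the main signs differ, then $\max|\dot F|\ge1$. By (10), the right side is at least $1/(1600R^2)$. All terms involving satellites total only $O(\theta d^8)$, which settles this case.

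Suppose the main signs agree. The field at a satellite from its own main site is at least a constant times $\theta^{-2}d^{-4}$. All other sites contribute $O(d^{10})$. So correcting any wrong satellite lowers $W$ by at least $\theta^3/2$. ∎

### Channels.

For a distribution $u$ on $N^{-3}\Gamma$, let $\bar u$ be its reflection in the centre of that grid. Let $\partial^mu$ denote the functional $\varphi\mapsto\sum_P u(P)\partial^m\varphi(P)$.

A *channel* of order $m$ and length $\rho$ has two ends: $\partial^mu$ placed at some point, and $\partial^m\bar u$ placed at that point plus $\Delta$. Both coordinates of $\Delta$ are required to lie in $[\rho/2,2\rho]$.

**Lemma 6.**

*If $\|u\|=1$, $r\le m\le R$ and $N^{-2}\le\rho\le d^2$, the interaction of the two ends has absolute value at least $(m/(4\rho))^{2m}$.*

**Proof.** Measure the grid points $\gamma$ from the centre of the grid, and put $\hat u(\omega)=\sum_\gamma u(\gamma)e^{\omega'\gamma}$. The interaction is

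$$(-1)^m\int_{\omega>0}(\omega_1+\omega_2)^{2m}\,\hat u(\omega)^2\,e^{-\omega'\Delta}\,d\omega.$$

Restrict the integral to $[m/\rho,(m+1)/\rho]^2$. Let $\gamma_1,\gamma_2$ be the two generators of the scaled grid. Up to a factor bounded above and below, $\hat u$ is there a polynomial with coefficients $u$, of degree less than $d$ in each of $e^{\omega'\gamma_1}$ and $e^{\omega'\gamma_2}$.

These two variables cover a square of side $d^{-O(1)}$ near $(1,1)$, with bounded Jacobian. The orthonormal Legendre polynomials of degree less than $d$ on that square have coefficients at most $d^{O(d)}$. Expanding in them shows that $\int\hat u^2\ge d^{-O(d)}$.

The integral is thus at least $(2m/\rho)^{2m}e^{-4m-4}d^{-O(d)}$. The lemma follows because $2/e^2>1/4$. ∎

We *normalize* a channel by scaling each end by at most $(4\rho/m)^m$ in absolute value, so that their interaction is $-1$. Since Lemma 6 holds for every $u$, we may first impose any collection of fewer than $d^2$ homogeneous linear conditions on $u$.

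### The layout.

There are levels $h=0,\dots,d-1$. At level $h$, divide the interval $[0,d^2]$ of first coordinates into cells of length $\Lambda^{-h}$. Each cell holds a *word* of $d$ elements.

In units of the cell length, the word occupies the interval within $1/N$ of the midpoint. Its $i$th element is scaled by $N^{-3}$ and centred at $iN^{-2}(1,1)$ from the centre of the word. First coordinates of sites are multiples of $N^{-4}$ in these units. So every site lies on a cell boundary of each finer level.

We translate the words vertically so that all sites lie on one curve $l=a+\sum_hv_h(a)$. Let $v_h$ vanish outside the words of level $h$, take the required relative values of $l-a$ at their sites, and be constant on every finer word.

Finer words cover a fraction at most $2d/N$ of each gap between these sites. So $v_h$ can be chosen with slope at most $2\theta d$ in absolute value. The curve then has slope between $0.9$ and $1.1$, and every word keeps its exact shape.

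The number of sites, the factors $\Lambda^{2h}$ and all kernel values between sites are $2^{o(r)}$.

### Copying words along a level.

Fix a level and use its cell length as the unit. Suppose its elements are coherent, with signs $x_{c,i}$ in cell $c$, and put $X_c=\sum_{i=1}^d2^ix_{c,i}$.

We construct distributions $e_{c,i}$ on the satellites, of order $r$ and with $\|e_{c,i}\|\le N^{C_2r}$, that have two properties.

(A) The total interaction between the distributions $x_{c,i}e_{c,i}$ on distinct elements is a known constant plus $\frac12\sum_c(X_c-X_{c+B})^2$, with error $2^{-\Omega(r)}$.

(B) Each $e_{c,i}$ has zero field at the coarser site nearest to its cell, if there is a coarser level.

*Step 1.* Successively place a normalized channel of order $r$ and length $B$ between the centres of the words $c$ and $c+B$, for each $c$. Require both ends to have zero interaction with all earlier ends in other cells at most $40B$ cells away. This makes at most $320B$ conditions.

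By (8), two ends farther apart have interaction at most

$$(4B/r)^{2r}(2r+1)!\,(32B)^{-2r-2}\le16^{-r}.$$

*Step 2.* Give element $i$ of the word $2^i$ times a Taylor expansion of each end at the centre of the word. That is, replace $\partial^ru$ at the centre of the word by

$$\sum_{j<r}\frac{(-iN^{-2})^j}{j!}\,\partial^{r+j}u$$

at the centre of the element. For two ends in different cells, (8) bounds the term with indices $j_1,j_2$ in the full expansion by $O(d^{4r}(6/N)^{j_1+j_2})$. So truncation causes an error $2^{-\Omega(r)}$.

The interactions between different cells now add up to $-\sum_cX_cX_{c+B}$, with error $2^{-\Omega(r)}$.

*Step 3.* Within a word, two elements $i,j$ now have an interaction of size at most $N^{O(r)}$. Property (A) requires the value $n_c2^{i+j}$, where $n_c\le2$ is the number of ends in that word.

Treat the pairs successively. Add a channel of order $r_1$ between the centres of the two elements. Require each end to have zero interaction with the current distribution on every element of the word other than its own. This makes fewer than $2d$ conditions, and only the interaction of the chosen pair changes. Scale the normalized ends by factors of size at most $N^{O(r)}$ to reach the required value.

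These channels have length at most $dN^{-2}$. By (8), their interactions with other cells are at most $N^{O(r)-r_1}$. This is $2^{-\Omega(r)}$ for large $C_1$.

*Step 4.* Each element now carries derivatives of orders between $r$ and $r_1$. Replace each derivative by the interpolatory differentiation formula on the nodes $N^{-3}y_j$. This produces actual charges $e_{c,i}$ on the satellites, of order $r$.

By (10) and Markov's inequality, the formula for $\partial^m$ has total variation at most $5R(R^2N^3)^m$. Hence $\|e_{c,i}\|\le N^{C_2r}$, with $C_2$ independent of $C_3$ and $C_4$.

The formulas are exact up to degree $R$. By (8) and Taylor's formula, interactions between distinct elements change by at most $N^{O(r_1)}(9/N)^R$. For large $C_3$ this proves (A).

To obtain (B), require also that the final charges which each channel end produces on each element have zero field at the nearest coarser site. These are at most $2d$ further homogeneous linear conditions per channel. The total stays below $d^2$.

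Now add $\zeta e_{c,i}$ to the basic charges, at every level. We choose the last two constants so that the following bounds hold in the original units.

- The basic charges of an element have field at most $\zeta^3$ at all sites at least $N^{-2}/2$ of its own cell lengths away. This follows from (9) for large $C_3$.
- Each $e_{c,i}$ has field at most $\zeta^3$ at every coarser site. For the nearest site this is (B). The others are at least $\Lambda N^{-4}/3$ cells away, so (9) applies for large $C_4$.

### Coupling the levels.

Take a Max-Cut instance with at most $d^4/1000$ vertices and at most $d^4/1000$ edges. Introduce a sign for each vertex and for each edge. The minimum of

$$\sum_{e=\{u,v\}}x_e(x_u-x_v) \tag{11}$$

is $-2$ times the maximal cut size.

Each level has room for $Bd$ variables, indexed by $(c\bmod B,i)$. Assign the vertex variables to the coarser half of the levels and the edge variables to the finer half.

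Consider a term $\pm x_ex_u$ of (11), with $u$ at level $h$ and $e$ at level $k>h$. Take the copy of $u$ among the first $B$ cells of level $h$, and let $y$ be the first coordinate of one of its main sites. Take the copy of $e$ among the first $B$ cells of level $k$ to the right of $y$, and let $P$ be one of its main sites.

The field at $P$ of the basic charges of the copy of $u$ is dominated by the site at $y$, and has absolute value at least 1. Add to $P$ a charge, of size at most $\zeta^2$, whose interaction with these basic charges is $\pm\zeta^2d^{-4}$.

The first field bound above applies at $P$ to every element other than these two. To see this, check the levels in turn:

- At levels coarser than $h$, the point $P$ is very near the cell boundary 0.
- At levels between $h$ and $k$, it is very near the cell boundary $y$.
- At levels finer than $k$, it is on a cell boundary.
- At levels $h$ and $k$, the spacing of the elements suffices.

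The interactions of the new charges with the $\zeta e_{c,i}$, and with each other, total $\zeta^22^{-\Omega(r)}$.

### Conclusion.

At a minimum of $W$, all elements are coherent. We prove this by induction from the finest level, working in the units of the current level.

By Lemma 5, making an incoherent element coherent gains $\theta^4N^6=\theta^{-2}N^4$ from its basic charges. The added charges change this by $o(1)$. Finer elements are coherent by induction, so by the two field bounds they contribute $o(1)$. The other elements of the same level contribute $O(d^9N^4)$. Coarser sites lie on distinct cell boundaries and contribute $O(d^4)$. The gain exceeds all of these.

For coherent elements, the terms within elements add up to a known constant. The estimates above account for all other terms, and give

$$W=W_0+\zeta^2\Big\{\frac12\sum_h\Lambda^{2h}\sum_c(X_{h,c}-X_{h,c+B})^2+d^{-4}\sum_{e=\{u,v\}}x_e(x_u-x_v)+O(2^{-\Omega(r)})\Big\}.$$

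Here $W_0$ is known, and each product in the last sum is evaluated on the copies selected for it.

Unequal copies of a word cost at least 8 inside the braces, whereas the middle term has absolute value less than 1. So all copies agree at the minimum. Knowing $\min W$ within $\zeta^2d^{-4}/2$ therefore determines the maximal cut size.

Lemma 4 applies with $M=N^{O(r)}$. It gives a regression problem for which the required accuracy has

$$L=O(r\log N)=O(d\log^3d).$$

The construction takes time $\exp(O(d\log^3d))$. Each channel is found by rational linear algebra and then rounded to $O(r\log N)$ digits, with a constant large enough to preserve all estimates. Later channels are computed from the rounded ones, so these errors are not amplified.

An algorithm with time $\exp(O(L^4/(\log L)^{13}))$ would thus solve Max-Cut with $m$ edges in time $2^{o(m)}$. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the standard linear-size reduction from 3-SAT to Max-Cut, this contradicts the exponential time hypothesis. ∎
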